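\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Counting Proof of the Local Partial Clique Cover Bound for Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In index coding, one broadcast must serve $n$ users, each of whom wants one message and already holds some of the others. Agarwal and Mazumdar (2016) proved that the optimal broadcast rate is at most the local partial clique cover number of the side-information graph. Their proof composes two levels of MDS codes, which are made compatible by a determinant argument.

We derive their theorem from two applications of one elementary lemma, which is proved by counting the vectors in $n$ subspaces. The proof uses no MDS codes, determinants, polynomials or random choices. It gives a scalar linear code over every finite field with at least $n$ elements. Over the same fields, the lemma gives vector linear codes for the fractional and recursive bounds. Separately, we give a closed-form code for the integer bound over all sufficiently large prime fields.
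\end{abstract}

\section{Introduction}

Index coding \cite{BK,BBJK} asks how much a broadcaster can save when its users already know some of each other's messages. An instance is a directed graph $\cG$ on a set $V$ of $n$ users. User $v$ wants the message $x_v$ and knows $x_u$ for every out-neighbor $u$ of $v$. The broadcaster knows all the messages and sends one codeword, from which every user must be able to decode.

Many upper bounds on the length of the codeword come from covering $\cG$ by subgraphs that are easy to serve. Birk and Kol \cite{BK} used cliques and partial cliques, with a maximum-distance separable (MDS) code on each partial clique. Shanmugam, Dimakis and Langberg \cite{SDL} showed that, for a cover by cliques, it suffices to count the cliques in which any one user has unknown messages. Arbabjolfaei and Kim \cite{AK} extended this local count to partial cliques. Agarwal and Mazumdar \cite{AM} sharpened it further: a partial clique need not cost a user more than the number of its messages that the user lacks. The resulting parameter is the \emph{local partial clique cover number}.

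In this paper we give a short proof of the bound of \cite{AM}. For a linear code, the codewords consistent with a user's side information form a coset of a subspace. If these $n$ subspaces are all proper and the field has at least $n$ elements, then some vector lies in none of them. Taking the quotient by that vector saves one transmission, and no user loses any information. We apply this first inside each partial clique, starting from the uncoded messages, and then to the concatenation of the resulting codes.

Section~\ref{sec:prelim} fixes notation, discusses the closest earlier arguments and states the results. The complete proof of the main theorem is in Section~\ref{sec:main}. The last two sections are not needed for it: Section~\ref{sec:frac} treats the fractional and recursive bounds, and Section~\ref{sec:explicit} gives a closed-form code over large prime fields.

\section{Preliminaries and main result}\label{sec:prelim}

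\subsection{Notations}

\begin{itemize}
\item $N(v)\subseteq V\setminus\{v\}$ is the set of out-neighbors of $v$. The set $B_v=V\setminus N(v)$ indexes the messages unknown to $v$; in particular $v\in B_v$.
\item $\cK$ is the family of nonempty subsets of $V$. For $S\in\cK$, the induced subgraph is $\cG|_S$, and $x_S=(x_u)_{u\in S}$.
\item The integer $k_S$ is defined by
\begin{equation}\label{eq:k}
k_S+1=\max_{v\in S}|S\cap B_v|.
\end{equation}
Equivalently, $\cG|_S$ has minimum out-degree $|S|-1-k_S$, that is, it is a \emph{$k_S$-partial clique}.
\end{itemize}

\begin{definition}[Index code]
An index code for $\cG$ over a field $\F$, with node size $\ell$ and length $r$, is a map $f:(\F^\ell)^V\to\F^r$ such that $f(x)$ and $x_{N(v)}$ determine $x_v$ for every $v\in V$. Its rate is $r/\ell$. It is scalar if $\ell=1$. The optimal broadcast rate over $\F_q$ is the infimum of the rates of all index codes over $\F_q$.
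\end{definition}

Two inputs give $v$ the same side information exactly when their difference lies in
\[
Z_v=\{z\in(\F^\ell)^V:\ z_u=0\text{ for all }u\in N(v)\}.
\]
Hence a linear map $f$ is an index code if and only if, for every $v$,
\begin{equation}\label{eq:decode}
z\in Z_v\ \text{ and }\ f(z)=0\quad\Longrightarrow\quad z_v=0.
\end{equation}

\subsection{Prior work}

The encoding matrix in \cite{AM} has the form $[\Phi_1G_1\ \cdots\ \Phi_\tau G_\tau]$. Here $[\Phi_1\ \cdots\ \Phi_\tau]$ is a fixed MDS matrix and $G_j$ is a Vandermonde matrix for the $j$th partial clique. Most of the work, in \cite[Lemma~7]{AM}, goes into choosing the evaluation points block by block so that a large family of minors is nonzero. The authors observe that only $n$ sets of columns really matter, and they state without proof that a field of size $O(n)$ should suffice. The bound appears again in \cite{AFM}, also in the framework of MDS matrices.

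The principle that we use instead, stated below as Lemma~\ref{lem:short}, is known in other forms. For fields with more than $n$ elements it follows from a bound of Byrne and Calderini for coded side information \cite[Corollary~III.13]{BC}, by regarding the codeword as the data. They prove that bound by applying Zippel's lemma to a product of minors, and they note that it generalizes the partial clique bound without MDS codes. Attias and Haviv \cite[Theorems~1.9 and~6.9]{AH} use a random linear map to compress an orthogonal representation whose closed neighborhoods span small subspaces, at an additive cost logarithmic in $n$. Choosing a vector that avoids one subspace per user is a standard step in multicast network coding; see \cite{Jaggi}.

Our contribution is to show that the whole theorem of \cite{AM} is this one principle applied twice, and that a single count proves it. None of the results above is used in our proofs.

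\subsection{Our main results}

The local partial clique cover number of $\cG$ is the optimum of the integer program
\begin{equation}\label{eq:IP}
\begin{array}{lll}
\text{minimize} & t & \\[2pt]
\text{subject to} & \displaystyle\sum_{S\in\cK}\min\{|S\cap B_v|,\ k_S+1\}\,\rho_S\le t, & v\in V,\\[2pt]
& \displaystyle\sum_{S\in\cK:\,v\in S}\rho_S\ge1, & v\in V,\\[2pt]
& \rho_S\in\{0,1\}, & S\in\cK.
\end{array}
\end{equation}
The following is the main theorem of Agarwal and Mazumdar \cite[Theorem~3]{AM}, together with the linear field size that they anticipated.

\begin{theorem}\label{thm:main}
Let $\cG$ be a directed graph on $n$ vertices, and let $m$ be the optimum of \eqref{eq:IP}. Over every finite field with at least $n$ elements, $\cG$ has a scalar linear index code of length at most $m$. Consequently, the optimal broadcast rate of $\cG$ over any finite field $\F_q$ is at most $m$.
\end{theorem}

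The same method gives the two refinements in \cite[Theorems~4 and~5]{AM}.

\begin{theorem}[Linear programming relaxation]\label{thm:frac}
Over every finite field with at least $n$ elements, $\cG$ has a linear index code, of some node size, whose rate is at most the optimum of \eqref{eq:IP} with $\rho_S\in\{0,1\}$ relaxed to $\rho_S\in[0,1]$.
\end{theorem}

For the recursive bound, put $IC(\cG)=1$ if $n=1$. For $n>1$, let $IC(\cG)$ be the optimum of the relaxed program with $k_S+1$ replaced by $IC(\cG|_S)$. Here $S$ ranges over the nonempty \emph{proper} subsets of $V$. This restriction is not written in \cite{AM}, but without it the definition would be circular.

\begin{theorem}[Recursive LP]\label{thm:rec}
Over every finite field with at least $n$ elements, $\cG$ has a linear index code, of some node size, whose rate is at most $IC(\cG)$.
\end{theorem}

\section{Achievability scheme (proof of Theorem~\ref{thm:main})}\label{sec:main}

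Let $\F$ be a finite field with $Q\ge n$ elements.

\begin{lemma}\label{lem:short}
Let $d$ be a positive integer. Suppose that a graph on at most $n$ vertices has a linear index code $f$ over $\F$ with $\dim f(Z_v)\le d$ for every vertex $v$. Then it has a linear index code over $\F$ of the same node size and of length at most $d$.
\end{lemma}

\begin{proof}
Among the codes of this node size that satisfy the hypothesis, take $f$ of least length $r$, and suppose that $r>d$. Together, the subspaces $f(Z_v)$ contain at most
\[
n(Q^d-1)\le Q^{d+1}-Q<Q^r-1
\]
nonzero vectors, so some nonzero $w\in\F^r$ lies in none of them. Let $\pi:\F^r\to\F^{r-1}$ be a linear map whose kernel is spanned by $w$. Then $\pi$ is injective on each $f(Z_v)$. Hence $\pi\circ f$ still satisfies \eqref{eq:decode} and the dimension bound, contradicting the choice of $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
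Fix an optimal solution of \eqref{eq:IP}, and let $S$ range over the sets with $\rho_S=1$.

\emph{Step 1.} The identity map of $\F^S$ is a scalar index code for $\cG|_S$. By \eqref{eq:k}, each user in $S$ lacks at most $k_S+1$ of its coordinates. So Lemma~\ref{lem:short} gives a scalar linear index code $f_S$ for $\cG|_S$ of length at most $k_S+1$.

\emph{Step 2.} The concatenation $f(x)=(f_S(x_S))_S$ is an index code for $\cG$, because every user belongs to some $S$. On $Z_v$, the block $f_S$ has $|S\cap B_v|$ free inputs and at most $k_S+1$ outputs. Therefore
\[
\dim f(Z_v)\le\sum_S\min\{|S\cap B_v|,\ k_S+1\}\le m\qquad\text{for all }v\in V,
\]
and Lemma~\ref{lem:short} gives a scalar linear index code for $\cG$ of length at most $m$.

For the last assertion, take $\F=\F_{q^s}$ with $q^s\ge n$ and identify $\F$ with $\F_q^s$. This multiplies both the node size and the length by $s$, so the rate is unchanged.
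\end{proof}

\noindent\emph{Remark (Why no determinants are needed):}
In \cite{AM} the outer matrix is fixed first, and the codes on the partial cliques must then be placed in general position relative to it and to one another. Here the codes $f_S$ come first and are chosen independently, so there is no compatibility condition to check. The outer map only has to be injective on $n$ subspaces, and it is built one dimension at a time.

\section{Fractional local partial clique cover (proof of Theorems~\ref{thm:frac} and~\ref{thm:rec})}\label{sec:frac}

Keep the field $\F$ with $Q\ge n$ elements. Both theorems follow by carrying out Step~2 on pieces of the messages.

\begin{lemma}\label{lem:split}
Let $S$ range over a subfamily of $\cK$ with positive rational weights $\rho_S$ such that $\sum_{S\ni v}\rho_S\ge1$ for all $v\in V$. Suppose that each $\cG|_S$ has a linear index code over $\F$ of rate at most $c_S$. Then $\cG$ has a linear index code over $\F$ of rate at most
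\[
t=\max_{v\in V}\sum_S\min\{|S\cap B_v|,\ c_S\}\,\rho_S .
\]
\end{lemma}

\begin{proof}
Choose a positive integer $\ell$ such that each $\rho_S\ell$ is an integer multiple of the node size of the code for $\cG|_S$. Parallel copies of that code form a code $f_S$ of node size $\rho_S\ell$ and length at most $c_S\rho_S\ell$.

Pad each message $x_v\in\F^\ell$ with zeros to length $\sum_{S\ni v}\rho_S\ell$, and cut it into pieces $x_{v,S}\in\F^{\rho_S\ell}$, one for each $S\ni v$. Let $f(x)$ be the concatenation of the blocks $f_S((x_{u,S})_{u\in S})$. Every user recovers all of its pieces, so $f$ is a linear index code. On $Z_v$, the block of $S$ has at most $|S\cap B_v|\rho_S\ell$ free inputs and at most $c_S\rho_S\ell$ outputs. Thus $\dim f(Z_v)\le t\ell$, and we apply Lemma~\ref{lem:short} with $d=\lfloor t\ell\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
The relaxed program is feasible and bounded and has integer coefficients, so it has a rational optimal solution. Apply Lemma~\ref{lem:split} to its positive weights, with $c_S=k_S+1$. The required codes come from Step~1, which applies to every $S\in\cK$.
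\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
We prove the theorem by induction on $n$, together with the rationality of $IC(\cG)$. For $n=1$, send the message. For $n>1$, the program is feasible and bounded and has rational coefficients by induction. It therefore has a rational optimal solution and a rational value. Apply Lemma~\ref{lem:split} to the positive weights, with $c_S=IC(\cG|_S)$ and the codes given by induction.
\end{proof}

Passing to an extension field as before, both bounds hold for the optimal broadcast rate over every $\F_q$.

\section{Further results: a closed-form code over large prime fields}\label{sec:explicit}

Like the construction in \cite{AM}, the proof above does not give a formula for the encoder. In large characteristic there is one. It keeps the two-level Vandermonde form of \cite{AM}, and its analysis uses the classical method of counting sign changes.

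Label the users $1,\dots,n$. Deleting a vertex from $S$ increases neither $k_S$ nor any $|S\cap B_v|$. Hence the optimum $m$ of \eqref{eq:IP} is attained by a partition $S_1,\dots,S_\tau$ of $V$. Write $k_j=k_{S_j}$ and
\[
P_x(T)=\sum_{j=1}^{\tau}T^{(j-1)n}\sum_{u\in S_j}x_u(1+uT)^{k_j}.
\]

\begin{theorem}\label{thm:explicit}
Given $\cG$ and such a partition, the map $x\mapsto(P_x(1),\dots,P_x(m))$ is a scalar linear index code for $\cG$ over $\F_p$ for all but finitely many primes $p$.
\end{theorem}

We use Descartes' rule of signs in Laguerre's form \cite{Jameson}. Let $e_1<\dots<e_a$ be real, and let $c_1,\dots,c_a$ be real and not all zero. Then the number of zeros of $\sum_i c_iT^{e_i}$ with $T>0$ is at most the number of sign changes in $c_1,\dots,c_a$, ignoring zero entries.

\begin{proof}
We first verify \eqref{eq:decode} over $\mathbb{Q}$. Let $z\in Z_v$ satisfy $P_z(1)=\dots=P_z(m)=0$, and put $h_j(s)=\sum_{u\in S_j}z_uu^s$. If $z_{S_j}\ne0$, then the rule of signs, with $T=\exp(s)$ and exponents $\ln u$, shows that $h_j$ has fewer than $|S_j\cap B_v|$ real zeros.

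Since $k_j<n$, the coefficient sequence of $P_z$ consists, apart from zeros, of the successive blocks
\[
\Bigl(\tbinom{k_j}{i}h_j(i)\Bigr)_{i=0}^{k_j},\qquad j=1,\dots,\tau .
\]
Each sign change inside block $j$ gives a different real zero of $h_j$. A nonzero block therefore has at most $\min\{|S_j\cap B_v|,\,k_j+1\}-1$ sign changes. There is at most one more between consecutive nonzero blocks, so the total is at most $m-1$. But $P_z$ has $m$ positive zeros, and hence $P_z=0$. For the part $S_j$ containing $v$, the function $h_j$ now has the $k_j+1\ge|S_j\cap B_v|$ zeros $0,\dots,k_j$. So $z_{S_j}=0$, and in particular $z_v=0$.

It follows that, on $Z_v$, the linear form $z_v$ is a rational combination of the integer linear forms $P_z(1),\dots,P_z(m)$. Fix one such identity for each $v$. These identities remain valid modulo every prime dividing none of their denominators, and they imply \eqref{eq:decode} over $\F_p$.
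\end{proof}

\begin{thebibliography}{10}

\bibitem{AFM}
A.~Agarwal, L.~Flodin, and A.~Mazumdar, ``Linear programming approximations for index coding,'' arXiv:1807.07193, 2018.

\bibitem{AM}
A.~Agarwal and A.~Mazumdar, ``Local partial clique covers for index coding,'' arXiv:1603.02366, 2016.

\bibitem{AK}
F.~Arbabjolfaei and Y.-H. Kim, ``Local time sharing for index coding,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014.

\bibitem{AH}
I.~Attias and I.~Haviv, ``Local orthogonality dimension,'' arXiv:2110.00718, 2021.

\bibitem{BBJK}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp.~1479--1494, 2011.

\bibitem{BK}
Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998, pp.~1257--1264.

\bibitem{BC}
E.~Byrne and M.~Calderini, ``Error correction for index coding with coded side information,'' arXiv:1506.00785, 2015.

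\bibitem{Jaggi}
S.~Jaggi, P.~Sanders, P.~A. Chou, M.~Effros, S.~Egner, K.~Jain, and L.~Tolhuizen, ``Polynomial time algorithms for multicast network code construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, pp.~1973--1982, 2005.

\bibitem{Jameson}
G.~J.~O. Jameson, ``Counting zeros of generalised polynomials: Descartes' rule of signs and Laguerre's extensions,'' \emph{Math. Gazette}, vol.~90, pp.~223--234, 2006.

\bibitem{SDL}
K.~Shanmugam, A.~G. Dimakis, and M.~Langberg, ``Local graph coloring and index coding,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013; arXiv:1301.5359.

\end{thebibliography}
\end{document}
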